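\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\sd}{\mathbf{d}}
\newcommand{\dg}{\sd_{\mathrm{gd}}}
\newcommand{\de}{\sd_{\mathrm{euc}}}
\newcommand{\Enet}{\mathcal{E}_{\mathrm{net}}}
\newcommand{\Ecn}{\mathcal{E}_{\mathrm{cn}}}
\newcommand{\Eden}{\mathcal{E}_{\mathrm{den}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Geometric Reconstruction for Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a random geometric graph, the vertices are random points of a space, and nearby points are more likely to be adjacent. Huang, Jiradilok and Mossel proved that if the space is a $d$-dimensional submanifold of $\R^N$, then all Euclidean and geodesic distances among the $n$ points can be recovered from the graph, in time $O(n^3)$ and with error $O(n^{-c/d})$.

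We give a short, self-contained proof of this theorem and of its companions on clusters and on the sampling measure. The proof rests on Hoeffding's inequality and on the fact that $\|y-z\|^2-\|x-z\|^2$ is an affine function of $z$. It recovers Euclidean distances with no iteration, no sample splitting, and no differential geometry.
\end{abstract}

\maketitle

\section{Introduction}

In the Erd\H{o}s--R\'enyi random graph, all pairs of vertices are equally likely to be adjacent. Many networks behave differently, because their vertices occupy positions in some space and links form more readily over short distances. Random geometric graphs are the standard model of this effect; see \cite{Pen03}.

We consider the model $G(n,M,\mu,\rp)$. Latent points $X_1,\dots,X_n$ are drawn independently from a probability measure $\mu$ on a $d$-dimensional manifold $M\subset\R^N$. Given these points, each pair $v\ne w$ becomes an edge independently with probability $\rp(\|X_v-X_w\|)$, where $\rp$ is decreasing. An observer sees the graph, but not the points, the measure, or the manifold.

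Huang, Jiradilok and Mossel \cite{HJM24} showed that the observer can nevertheless reconstruct the geometry efficiently. Their algorithm explores $M$ one cluster of vertices at a time. At every step it builds an almost orthogonal frame of auxiliary clusters from fresh vertices, and most of the analysis is spent keeping the errors from accumulating. This suggests a question.

\medskip
\noindent\textbf{Question.} \emph{Does reconstruction with error $n^{-c/d}$ require any local analysis of the manifold?}

\subsection{Our Results}
For Euclidean distances it does not, and for geodesic distances one comparison of chords with arcs is enough. This leads to short proofs of all three main theorems of \cite{HJM24}, under the same hypotheses (Assumptions~\ref{as:M} and~\ref{as:p} below).

In the statements, $G=G(n,M,\mu,\rp)$, the exponent is $c=2/27$, and $C$ depends only on $(M,\mu,\rp)$. We write $\dg$ for the geodesic distance on $M$ and $\sd_\Gamma$ for the path metric of a weighted graph $\Gamma$.

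\begin{theorem}[{\cite[Theorem 1.1]{HJM24}}]\label{thm:dist}
Under Assumptions~\ref{as:M} and~\ref{as:p}, a deterministic algorithm computes from $G$, in time $O(n^3)$, a weighted graph $\Gamma$ and a metric $\de$, both on $[n]$, for which the following hold with probability $1-n^{-\omega(1)}$.
\begin{itemize}
\item[(a)] Every $x\in M$ has a vertex $v$ with $\|X_v-x\|\le\dg(X_v,x)\le Cn^{-c/d}$.
\item[(b)] $\big|\sd_\Gamma(v,w)-\dg(X_v,X_w)\big|\le Cn^{-c/d}$ for all $v,w\in[n]$.
\item[(c)] $\big|\de(v,w)-\|X_v-X_w\|\big|\le Cn^{-c/d}$ for all $v,w\in[n]$.
\end{itemize}
\end{theorem}

The second theorem recovers the measure as well. The original statement asks for a weighted graph, a metric and a measure on some set of vertices. We use all the vertices and the uniform measure.

\begin{theorem}[{\cite[Theorem 1.5]{HJM24}}]\label{thm:GH}
In the setting of Theorem~\ref{thm:dist}, let $\nu$ be the uniform measure on $[n]$ and let $\beta=Cn^{-c/d}$. With probability $1-n^{-\omega(1)}$, there is a coupling $\pi$ of $\mu$ and $\nu$ such that the following hold, both for $(\sd,\sd')=(\dg,\sd_\Gamma)$ and for $\sd$ the Euclidean distance and $\sd'=\de$.
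\begin{itemize}
\item[(a)] If $(X,u)$ and $(X',u')$ are independent samples of $\pi$, then
\[
\mathbb P\big\{|\sd(X,X')-\sd'(u,u')|>\beta\big\}\le 2n^{-1/4}.
\]
\item[(b)] For all $w\in[n]$ and $t\ge0$, the open balls of the two metrics satisfy
\[
\mu\big(B_{\sd}(X_w,t-\beta)\big)-n^{-1/4}\le\nu\big(B_{\sd'}(w,t)\big)\le\mu\big(B_{\sd}(X_w,t+\beta)\big)+n^{-1/4}.
\]
\end{itemize}
\end{theorem}

Both theorems are deduced from the existence of a net of clusters. We obtain a cluster around every vertex at once. The following statement contains \cite[Theorem 1.6]{HJM24}.

\begin{theorem}\label{thm:net}
Under Assumptions~\ref{as:M} and~\ref{as:p}, let $\eta=Cn^{-1/(8d)}$. A deterministic algorithm computes from $G$, in time $O(n^3)$, sets $U_v\subseteq[n]$ with $v\in U_v$, one for each vertex, for which the following hold with probability $1-n^{-\omega(1)}$.
\begin{itemize}
\item[(a)] $|U_v|\ge n^{3/4}$, and $\|X_w-X_v\|\le\eta$ for all $w\in U_v$.
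\item[(b)] Every point of $M$ is within Euclidean distance $\eta$ of some center $X_v$.
\end{itemize}
\end{theorem}

\begin{remark}
The two appendices are not needed for these theorems. Appendix~\ref{app:const} shows that $C$ is controlled by the same geometric parameters as in \cite{HJM24}, and in particular does not depend on $N$. Appendix~\ref{app:rate} shows that, with smaller clusters, the same method recovers Euclidean distances with error $O\big((\log^2 n/n)^{1/(d+2)}\big)$.
\end{remark}

\subsection{Related Work}
The proof draws on two lines of research: distance reconstruction and graphon estimation.

The closest work is that of Fefferman, Marty and Ren \cite{FMR25}. They compare two points through their inner products with third points, form clusters, and average the observations between pairs of clusters. Our proof has the same outline, and inequality \eqref{eq:polar} below appears in their paper. They allow general noise and an unknown link function, but they work in geodesic spaces, and $M$ with the ambient distance is not one. They also need a separation property: for a set of points $z$ whose measure is bounded below, the distances from $z$ to $x$ and to $y$ differ by a fixed fraction of the distance between $x$ and $y$. Without it, their exponent is of order $1/d^2$ rather than $1/d$. They verify the property for Riemannian distances. For the ambient distance, a property of this kind is established in the proof of \cite[Lemma 3.1]{HJM24}, by means of the local charts developed in Appendix~A of that paper.

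Our main simplification, relative to either argument, is to replace this geometric step by a two-line variance computation (Lemma~\ref{lem:D}). We also arrange the probability so that all three theorems follow deterministically from three events, each a direct application of Hoeffding's inequality.

Huang, Jiradilok and Mossel have returned to the problem several times. In \cite{HJM25} they treat Riemannian distances and sparser graphs, with error $O\big((\log^2n/n)^{1/(d+2)}\big)$ in the dense case. That proof retains the orthogonal frames, and leaves the embedded model to future work. The finer estimates of \cite{HJM26a} use a cluster-generating algorithm as a subroutine. In \cite{HJM26b} they handle general metric measure spaces by an exhaustive search, which does not give polynomial time at accuracy $n^{-c/d}$. Concentration that is uniform over vertex sets, a standard device which we also use, appears there.

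In graphon estimation, the dissimilarity $\widehat D$ of Algorithm~\ref{alg:cluster} and the selection of nearest neighbors with respect to it are due to Zhang, Levina and Zhu \cite{ZLZ17}. It is a relative of the similarity distance of Lov\'asz and Szegedy \cite{LS10}. Eldridge, Belkin and Wang \cite{EBW16} proved entrywise consistency for a variant of the resulting estimator.

Finally, our passage from Euclidean to geodesic distances is the Isomap argument \cite{BSLT00}. The small surcharge on each edge and the cube-root connection radius are taken from \cite{HJM24}.

\subsection{Proof Sketch of Theorems~\ref{thm:net} and~\ref{thm:dist}}\mbox{}

\smallskip\noindent\textit{Comparing common-neighbor counts.}
Call $v$ and $w$ similar if every third vertex has about as many common neighbors with $v$ as with $w$. The cluster $U_v$ consists of the vertices most similar to $v$. Vertices with nearby latent points are certainly similar, so the issue is the converse.

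\smallskip\noindent\textit{The bisector.}
If vertices at $x$ and $y$ are similar, then $\rp(\|x-\cdot\|)$ and $\rp(\|y-\cdot\|)$ are close in $L^2(\mu)$. At a point $z$, these two functions differ by at least a constant times $\|x-y\|$ times the distance from $z$ to the hyperplane bisecting $x$ and $y$. This follows by subtracting squared distances, as in classical trilateration. Since $\mu$ cannot concentrate near such a hyperplane, $\|x-y\|$ must be small.

\smallskip\noindent\textit{Reusing the edges.}
The edge density between $U_v$ and $U_w$ estimates $\rp(\|X_v-X_w\|)$, even though the clusters were chosen by looking at the same edges. Indeed, there are at most $n^{2m}$ pairs of sets of size $m$, while each density averages about $m^2$ independent variables. All of these densities therefore concentrate simultaneously.

\subsection{Structure of the paper}
\begin{enumerate}
\item Section~\ref{sec:def} states the assumptions and introduces the three events.
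\item Section~\ref{sec:K} proves the key inequality for the common neighbor probability.
\item Section~\ref{sec:cluster} constructs the clusters and proves Theorem~\ref{thm:net}.
\item Section~\ref{sec:dist} deduces Theorems~\ref{thm:dist} and~\ref{thm:GH}.
\item Section~\ref{sec:open} lists two questions. Appendices~\ref{app:const} and~\ref{app:rate} contain the optional refinements.
\end{enumerate}

\section{Definitions and Parameters}\label{sec:def}

\subsection{Notations}
We write $B(x,r)$ for the open Euclidean ball, $\Delta$ for the Euclidean diameter of $M$, and $A$ for the adjacency matrix of $G$, which has zero diagonal. Constants in $O(\cdot)$ depend only on $(M,\mu,\rp)$. The theorems are asymptotic, so we always assume that $n$ is large in terms of $(M,\mu,\rp)$.

\subsection{Random Graph Model}

\begin{assumption}[Manifold and measure]\label{as:M}
The set $M\subset\R^N$ is a compact connected smooth submanifold of dimension $d\ge1$ without boundary, and $\mu$ is a probability measure on $M$. There are $r_{M,0},r_{M,1},c_\mu>0$ such that, for every $x\in M$,
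\begin{itemize}
\item[(i)] $B(x,r)\cap M$ is connected for $0<r<r_{M,0}$;
\item[(ii)] $\mu(B(x,r))\ge c_\mu r^d$ for $0<r\le r_{M,1}$.
\end{itemize}
\end{assumption}

Let $\kappa$ be the maximum norm of the second fundamental form of $M$, so that every unit-speed geodesic satisfies $\|\gamma''\|\le\kappa$. Put $r_M=0.01\min\{1/\kappa,r_{M,0},r_{M,1}\}$.

\begin{assumption}[Distance-probability function]\label{as:p}
The function $\rp:[0,\infty)\to[0,1]$ is strictly decreasing and $L_\rp$-Lipschitz. There is $\ell_\rp>0$ such that $|\rp(s)-\rp(t)|\ge\ell_\rp|s-t|$ for all $s,t\in[0,2\Delta]$.
\end{assumption}

Smoothness of $\rp$, which is also assumed in \cite{HJM24}, will not be used. We set $\rp^{-1}(q)=0$ when $q$ is not a value of $\rp$. As in \cite{HJM24}, the algorithm knows $d$ and $\rp$, and arithmetic operations and evaluations of $\rp^{-1}$ have unit cost. It needs no other information about $M$ or $\mu$.

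\subsection{Parameters and Events}\label{sec:events}
Set
\[
\tau=n^{-1/4},\qquad m=\lceil n^{3/4}\rceil,\qquad \varepsilon=n^{-1/(4d)},\qquad\text{so that}\quad 1/m\le\tau\le\varepsilon .
\]

For the analysis only, we cut $M$ into cells. Let $r=(2/c_\mu)^{1/d}\varepsilon$. Choose a maximal set $\{z_1,\dots,z_k\}\subset M$ with pairwise Euclidean distances at least $2r$. Let $Q_i$ consist of the points of $M$ whose nearest point in this set is $z_i$, with ties going to the smallest index. Then $M\cap B(z_i,r)\subseteq Q_i\subseteq B(z_i,2r)$, and hence
\begin{equation}\label{eq:cells}
\operatorname{diam}(Q_i)=O(\varepsilon),\qquad \mu(Q_i)\ge2\varepsilon^d=2\tau,\qquad k\le n^{1/4}.
\end{equation}

Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. For $x\in M$, put $f_x(z)=\rp(\|x-z\|)$. The \emph{common neighbor probability} and its empirical version are
\[
\rK(x,y)=\int f_xf_y\,d\mu,\qquad \widehat\rK(v,w)=\frac{(A^2)_{vw}}{n-2}\quad(v\ne w).
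\]
For sets $S,T\subseteq[n]$ of size $m$, not necessarily disjoint, the \emph{edge density} is $A(S,T)=m^{-2}\sum_{s\in S,\,t\in T}A_{st}$. Let $\mathcal E$ be the intersection of the events
\begin{align*}
\Enet&=\big\{\,|\mu_n(Q)-\mu(Q)|\le\tau\text{ for every union $Q$ of cells}\,\big\},\\
\Ecn&=\big\{\,|\widehat\rK(v,w)-\rK(X_v,X_w)|\le\tau\text{ for all }v\ne w\,\big\},\\
\Eden&=\Big\{\,\Big|A(S,T)-\frac1{m^2}\sum_{s\in S,\,t\in T}\rp(\|X_s-X_t\|)\Big|\le2\tau\text{ whenever }|S|=|T|=m\,\Big\}.
\end{align*}
On $\Enet$ we have $n\mu_n(Q_i)\ge n\tau=n^{3/4}$, so
\begin{equation}\label{eq:full}
\text{every cell contains the latent points of at least $m$ vertices.}
\end{equation}

\begin{lemma}\label{lem:events}
The event $\mathcal E$ has probability $1-n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Hoeffding's inequality \cite{Hoe63} states that a sum of independent variables $Y_i\in[0,b_i]$ deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum b_i^2)$. We apply it three times, each time with a union bound.

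There are $2^k$ unions $Q$ of cells, and $n\mu_n(Q)$ is binomial. So $\Enet$ fails with probability at most $2^{k+1}e^{-2n\tau^2}$.

Given $X_v$ and $X_w$, the products $A_{vu}A_{uw}$ with $u\ne v,w$ are independent Bernoulli variables of mean $\rK(X_v,X_w)$. So $\Ecn$ fails with probability at most $n^2e^{-2(n-2)\tau^2}$.

Finally, condition on all latent points and fix $S,T$. Then $m^2A(S,T)$ is a linear combination of independent edge indicators, with coefficients $b_i\in\{1,2\}$ whose sum is at most $m^2$. Thus $\sum b_i^2\le2m^2$, and $A(S,T)$ is within $\tau$ of its mean except with probability at most $2e^{-m^2\tau^2}$. This mean differs from the average in $\Eden$ only through the terms with $s=t$, which contribute at most $1/m\le\tau$. So $\Eden$ fails with probability at most $2n^{2m}e^{-m^2\tau^2}$.

All three bounds are $n^{-\omega(1)}$, because $k\le n^{1/4}$, $n\tau^2=\sqrt n$, $m^2\tau^2\ge n$ and $m\log n=o(n)$.
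\end{proof}

\section{Common neighbor probability $\rK(x,y)$}\label{sec:K}

In this section we show that the function $\rK(x,\cdot)$ determines the point $x$ in a stable way. Define
\[
D(x,y)=\max_{z\in M}|\rK(x,z)-\rK(y,z)|,\qquad
\sigma^2=\inf_{\substack{x,y\in M\\ x\ne y}}\ \Var_{Z\sim\mu}\Big\langle Z,\frac{x-y}{\|x-y\|}\Big\rangle .
\]
We have $\sigma^2>0$. Indeed, let $H$ be the linear span of the differences $x-y$ with $x,y\in M$. For a unit vector $\theta\in H$, the function $\langle\cdot,\theta\rangle$ is not constant on $M$, and $M$ is the support of $\mu$. Hence $\Var\langle Z,\theta\rangle$ is a positive continuous function of $\theta$ on the unit sphere of $H$, which is compact.

\begin{lemma}\label{lem:D}
The function $\rK$ is $L_\rp$-Lipschitz in each variable, and for all $x,y\in M$,
\[
\frac{\ell_\rp^2\sigma^2}{2\Delta^2}\,\|x-y\|^2\le D(x,y)\le L_\rp\|x-y\| .
\]
\end{lemma}

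\begin{proof}
The Lipschitz property and the upper bound follow from $|f_x-f_y|\le L_\rp\|x-y\|$ and $0\le f_z\le1$. For the lower bound, first note that
\begin{equation}\label{eq:polar}
\int(f_x-f_y)^2\,d\mu=\big(\rK(x,x)-\rK(y,x)\big)-\big(\rK(x,y)-\rK(y,y)\big)\le2D(x,y).
\end{equation}
For $z\in M$ we have $\|x-z\|+\|y-z\|\le2\Delta$, and therefore
\begin{equation}\label{eq:bisector}
|f_x(z)-f_y(z)|\ge\frac{\ell_\rp}{2\Delta}\,\Big|\|y-z\|^2-\|x-z\|^2\Big|
=\frac{\ell_\rp}{\Delta}\,\Big|\Big\langle z-\frac{x+y}2,\,x-y\Big\rangle\Big| .
\end{equation}
Square this and integrate. Since a second moment is at least the variance,
\[
\int(f_x-f_y)^2\,d\mu\ge\frac{\ell_\rp^2}{\Delta^2}\Var\langle Z,x-y\rangle\ge\frac{\ell_\rp^2\sigma^2}{\Delta^2}\|x-y\|^2. \qedhere
\]
\end{proof}

\section{The Cluster-Finding Algorithm and Proof of Theorem~\ref{thm:net}}\label{sec:cluster}

\begin{algo}\label{alg:cluster}
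The input is $G$, and the output is the family $(U_v)_{v\in[n]}$.
\begin{enumerate}
\item For all $v\ne w$, compute $\displaystyle\widehat D(v,w)=\max_{u\ne v,w}\big|\widehat\rK(v,u)-\widehat\rK(w,u)\big|$.
\item Let $U_v$ consist of $v$ and the $m-1$ other vertices $w$ with the smallest values of $\widehat D(v,w)$. Break ties by label.
\end{enumerate}
\end{algo}

\noindent\textit{Complexity.} Computing $A^2$ and the maxima takes time $O(n^3)$. Sorting takes time $O(n^2\log n)$.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
By Lemma~\ref{lem:events} we may assume that $\mathcal E$ holds. Part (b) follows from \eqref{eq:cells} and \eqref{eq:full}, and $|U_v|=m$ by construction. It remains to bound the radius of $U_v$.

Let $v\neq w$. By $\Ecn$, the number $\widehat D(v,w)$ is within $2\tau$ of the maximum of the $2L_\rp$-Lipschitz function
\[
z\longmapsto|\rK(X_v,z)-\rK(X_w,z)|
\]
over the set $\{X_u:u\ne v,w\}$. Since $m\ge3$, this set meets every cell by \eqref{eq:full}. The maximum over it is therefore within $O(\varepsilon)$ of the maximum over $M$. That is,
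\begin{equation}\label{eq:Dhat}
\widehat D(v,w)=D(X_v,X_w)+O(\varepsilon).
\end{equation}

At least $m-1$ vertices $w\ne v$ have their latent points in the cell of $X_v$. Each of them has $\widehat D(v,w)=O(\varepsilon)$, by \eqref{eq:Dhat} and the upper bound of Lemma~\ref{lem:D}. The algorithm selects the $m-1$ smallest values, so $\widehat D(v,w)=O(\varepsilon)$ for every $w\in U_v\setminus\{v\}$. Using \eqref{eq:Dhat} again, we obtain
\begin{equation}\label{eq:Dsmall}
D(X_v,X_w)=O(\varepsilon)\qquad\text{for all }w\in U_v .
\end{equation}
The lower bound of Lemma~\ref{lem:D} now gives $\|X_v-X_w\|=O(\sqrt\varepsilon)=O(n^{-1/(8d)})$.
\end{proof}

\section{From clusters to distance approximation}\label{sec:dist}

All estimates in this section are made on the event $\mathcal E$. In particular, the conclusions of Theorem~\ref{thm:net} hold.

\subsection{Distance estimate via edge densities}
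Define the symmetric function
\[
\widehat\sd(v,w)=\rp^{-1}\big(A(U_v,U_w)\big).
\]

\begin{proposition}\label{prop:dhat}
For all $v,w\in[n]$, we have $\widehat\sd(v,w)=\|X_v-X_w\|+O(\eta)$.
\end{proposition}

\begin{proof}
Put $a=\|X_v-X_w\|$ and $q=A(U_v,U_w)$. For $s\in U_v$ and $t\in U_w$, the distance $\|X_s-X_t\|$ is within $2\eta$ of $a$. The event $\Eden$ covers every pair of sets of size $m$, so
\[
|q-\rp(a)|\le2\tau+2L_\rp\eta=O(\eta).
\]
Since $\rp(a)\ge\rp(2\Delta)+\ell_\rp\Delta$, it follows that $q>\rp(2\Delta)$ for large $n$. Hence $\widehat a=\rp^{-1}(q)$ lies in $[0,2\Delta]$ and satisfies $\rp(\widehat a)=\min\{q,\rp(0)\}$. We conclude that
\[
\ell_\rp|\widehat a-a|\le|\rp(\widehat a)-\rp(a)|\le|q-\rp(a)|=O(\eta).\qedhere
\]
\end{proof}

\subsection{The metric $\de$ and the weighted graph $\Gamma$}
Let $\delta=n^{-1/(9d)}$ and $\rho=\delta^{1/3}$. Then $\eta=o(\delta)$ and
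\[
\varepsilon\le\delta\le\rho^2=\delta/\rho=n^{-c/d}.
\]

\begin{algo}\label{alg:metric}
The input is $G$ with the clusters $(U_v)$, and the output is $(\de,\Gamma)$.
\begin{enumerate}
\item Set $\de(v,v)=0$, and set $\de(v,w)=\widehat\sd(v,w)+3\delta$ for $v\ne w$.
\item Join $v\ne w$ in $\Gamma$ if $\de(v,w)\le2\rho$, and give this edge the weight $\de(v,w)$.
\end{enumerate}
\end{algo}

\noindent\textit{Complexity.} Let $W$ be the matrix whose row $v$ is the indicator of $U_v$. The densities $A(U_v,U_w)$ are the entries of $m^{-2}WAW^{\top}$, so the running time is $O(n^3)$.

\medskip
For large $n$, the error in Proposition~\ref{prop:dhat} is at most $\delta$. Thus
\begin{equation}\label{eq:sandwich}
\|X_v-X_w\|+2\delta\le\de(v,w)\le\|X_v-X_w\|+4\delta\qquad(v\ne w).
\end{equation}
In particular $\de$ is a metric, since for distinct $u,v,w$,
\[
\de(u,w)\le\|X_u-X_v\|+\|X_v-X_w\|+4\delta\le\de(u,v)+\de(v,w).
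\]
(To return a metric even when $\mathcal E$ fails, the algorithm can test all triangle inequalities in time $O(n^3)$ and output the discrete metric if one is violated.)

So far, we have used nothing about $M$ except that it is a compact subset of $\R^N$, with more than one point, satisfying Assumption~\ref{as:M}(ii).

\subsection{Proof of Theorem~\ref{thm:dist}}
The manifold structure enters through the following standard comparison.

\begin{lemma}\label{lem:arc}
If $x,y\in M$ and $\|x-y\|<r_M$, then $\dg(x,y)\le\big(1+2\kappa^2\|x-y\|^2\big)\|x-y\|\le2\|x-y\|$.
\end{lemma}

\begin{proof}
A unit-speed geodesic $\gamma$ has $\|\gamma''\|\le\kappa$, so
\begin{equation}\label{eq:velocity}
\langle\gamma'(t),\gamma'(t')\rangle=1-\tfrac12\|\gamma'(t)-\gamma'(t')\|^2\ge1-\tfrac12\kappa^2(t-t')^2 .
\end{equation}
For any $y\in M$, take a minimizing geodesic from $x$ to $y$, of length $s=\dg(x,y)$. Integrating \eqref{eq:velocity} with $t'=0$ gives
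\begin{equation}\label{eq:chord}
\|x-y\|\ge\langle y-x,\gamma'(0)\rangle\ge s-\kappa^2s^3/6 .
\end{equation}
When $s\le2r_M$, the right-hand side is at least $s/2$. So the continuous function $\dg(x,\cdot)$ omits the value $2r_M$ on the connected set $B(x,r_M)\cap M$. It vanishes at $x$, and hence stays below $2r_M$ on this set. For $y$ in this set we get $s\le2\|x-y\|$, and then \eqref{eq:chord} gives $s\le\|x-y\|+\frac43\kappa^2\|x-y\|^3$. The last inequality of the lemma holds because $\kappa r_M\le0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Part (c) follows from \eqref{eq:sandwich}. By \eqref{eq:cells} and Lemma~\ref{lem:arc}, each cell has geodesic diameter $O(\varepsilon)$, so part (a) follows from \eqref{eq:full}. For part (b), fix $v,w$ and put $s=\dg(X_v,X_w)$. Note that $s=O(1)$.

\smallskip\noindent\underline{Upper bound.}
Cut a minimizing geodesic from $X_v$ to $X_w$ into $j=\lfloor s/\rho\rfloor+1$ arcs of length $s/j<\rho$. For each interior division point, choose a vertex whose latent point lies in the same cell. This gives a sequence $v=v_0,v_1,\dots,v_j=w$. By \eqref{eq:cells} and \eqref{eq:sandwich},
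\[
\de(v_{i-1},v_i)\le s/j+O(\delta)\le2\rho .
\]
Consecutive vertices are thus equal or adjacent in $\Gamma$, and $\sd_\Gamma(v,w)\le s+O(j\delta)=s+O(\delta/\rho)$.

\smallskip\noindent\underline{Lower bound.}
If $\{u,u'\}$ is an edge of $\Gamma$, then $\|X_u-X_{u'}\|\le\de(u,u')\le2\rho<r_M$. Lemma~\ref{lem:arc} gives
\[
\dg(X_u,X_{u'})\le(1+8\kappa^2\rho^2)\,\de(u,u').
\]
Summing along a shortest path yields $s\le(1+8\kappa^2\rho^2)\,\sd_\Gamma(v,w)$. Hence $\sd_\Gamma(v,w)\ge s-8\kappa^2\rho^2s=s-O(\rho^2)$.

\smallskip
Since $\rho^2=\delta/\rho=n^{-c/d}$, part (b) follows.
\end{proof}

\subsection{Recovering the measure: Proof of Theorem~\ref{thm:GH}}

\begin{proof}
Fix an outcome in $\mathcal E$. The event $\Enet$ says that the distributions $(\mu(Q_i))_{i\le k}$ and $(\mu_n(Q_i))_{i\le k}$ are within total variation distance $\tau$. So there are random indices $I$ and $J$ with these respective laws and with $\mathbb P\{I\ne J\}\le\tau$. Given $(I,J)$, draw $X$ from $\mu$ conditioned on $Q_I$, and draw $u$ uniformly from $\{v:X_v\in Q_J\}$. Then $X\sim\mu$ and $u\sim\nu$. Let $\pi$ be the law of $(X,u)$.

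If $I=J$, then $X$ and $X_u$ share a cell, so $\sd(X,X_u)=O(\varepsilon)$ for either choice of $\sd$. Let $(I',J',X',u')$ be an independent copy. Except with probability at most $2\tau$, both $I=J$ and $I'=J'$. In that case the triangle inequality and Theorem~\ref{thm:dist} give $|\sd(X,X')-\sd'(u,u')|\le\beta$, after enlarging $C$. This proves (a).

In the same way, if $I=J$ then $|\sd(X,X_w)-\sd'(u,w)|\le\beta$ for every $w$. So, outside an event of probability at most $\tau$,
\[
\sd(X,X_w)<t-\beta\ \Longrightarrow\ \sd'(u,w)<t\ \Longrightarrow\ \sd(X,X_w)<t+\beta .
\]
Taking probabilities proves (b).
\end{proof}

\section{Open Problems}\label{sec:open}
\begin{enumerate}
\item \textbf{General metric spaces.} Inequality \eqref{eq:bisector} uses the Euclidean structure. Is there a comparably simple polynomial-time algorithm with error $n^{-c/d}$ on every compact metric space satisfying Assumption~\ref{as:M}(ii)? Related questions are raised in \cite{HJM26b}.
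\item \textbf{Effective constants for the sharper rate.} Lemma~\ref{lem:linear} below is proved by contradiction. Is there an equally short proof that bounds its constant in terms of the parameters listed in Appendix~\ref{app:const}?
\end{enumerate}

\appendix

\section{Dependence of the constants}\label{app:const}

The only constant above that was obtained by compactness is $\sigma$. It has an explicit lower bound.

\begin{lemma}
We have $\Delta\ge r_M$ and $\sigma^2\ge c_\mu(r_M/4)^{d+2}$.
\end{lemma}

\begin{proof}
Let $x\ne y$ be points of $M$, and put $\theta=(y-x)/\|y-x\|$. We first find $y'\in M$ with $\langle y'-x,\theta\rangle\ge r_M$, which also gives $\Delta\ge r_M$. If $\|x-y\|\ge r_M$, take $y'=y$. Otherwise, a minimizing geodesic $\gamma$ from $x$ to $y$ has length $s<2r_M$, by Lemma~\ref{lem:arc}. Extend it, and take $y'=\gamma(2r_M)$. By \eqref{eq:velocity},
\[
\langle y'-x,\,y-x\rangle=\int_0^{2r_M}\!\!\int_0^s\langle\gamma'(t),\gamma'(t')\rangle\,dt'\,dt\ge r_Ms\ge r_M\|y-x\| .
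\]

One of the numbers $\langle x,\theta\rangle$ and $\langle y',\theta\rangle$ is therefore at least $r_M/2$ away from $\mathbb E\langle Z,\theta\rangle$. On the ball of radius $r_M/4$ about the corresponding point, $\langle\cdot,\theta\rangle$ stays at least $r_M/4$ away from this mean. That ball has measure at least $c_\mu(r_M/4)^d$, and the bound on the variance follows.
\end{proof}

Consequently, the constant $C$ in Theorems~\ref{thm:dist}--\ref{thm:net}, and the threshold above which $n$ counts as large, depend only on $d$, $r_M$, $c_\mu$, $\ell_\rp$, $L_\rp$ and the geodesic diameter of $M$.

\section{A sharper rate}\label{app:rate}

The proof of Lemma~\ref{lem:D} uses only the size of $f_x-f_y$. The bisector also determines its sign, and this removes the square from the lower bound.

\begin{lemma}\label{lem:linear}
There is $c_1=c_1(M,\mu,\rp)>0$ such that $D(x,y)\ge c_1\|x-y\|$ for all $x,y\in M$.
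\end{lemma}

\begin{proof}
Suppose instead that $D(x_j,y_j)/\|x_j-y_j\|\to0$ for some pairs $x_j\ne y_j$. Put
\[
g_j=\frac{f_{x_j}-f_{y_j}}{\|x_j-y_j\|},\qquad a_j(z)=\Big\langle z-\frac{x_j+y_j}2,\ \frac{x_j-y_j}{\|x_j-y_j\|}\Big\rangle .
\]
Both $g_j(z)$ and $a_j(z)$ have the sign of $\|y_j-z\|-\|x_j-z\|$. So \eqref{eq:bisector} gives
\begin{equation}\label{eq:corr}
\int g_ja_j\,d\mu\ge\frac{\ell_\rp}{\Delta}\int a_j^2\,d\mu\ge\frac{\ell_\rp\sigma^2}{\Delta}.
\end{equation}

Let $F$ be the closed linear span of $\{f_z:z\in M\}$ in $L^2(\mu)$. By our supposition, $\int g_jh\,d\mu\to0$ for each $h=f_z$. Since $|g_j|\le L_\rp$, the same holds for every $h\in F$. Since $g_j\in F$, it also holds for $h\perp F$, and hence for all $h\in L^2(\mu)$. Now $a_j$ is a linear combination of the constant function and the $N$ coordinate functions, with coefficients bounded uniformly in $j$. Therefore $\int g_ja_j\,d\mu\to0$, contradicting \eqref{eq:corr}.
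\end{proof}

\begin{proposition}
Put $\varepsilon=(\log^2n/n)^{1/(d+2)}$, and compute the clusters and $\widehat\sd$ with $m=\lceil n\varepsilon^d\rceil$. With probability $1-n^{-\omega(1)}$, we have $\widehat\sd(v,w)=\|X_v-X_w\|+O(\varepsilon)$ for all $v,w$.
\end{proposition}

\begin{proof}
Build the cells of Section~\ref{sec:events} with this $\varepsilon$. There are at most $n$ of them, each of diameter $O(\varepsilon)$ and measure at least $2\varepsilon^d$. A binomial variable $Y$ satisfies the Chernoff bound $\mathbb P\{Y\le\mathbb EY/2\}\le e^{-\mathbb EY/8}$. So \eqref{eq:full} fails with probability at most $ne^{-n\varepsilon^d/4}=n^{-\omega(1)}$.

Define $\Ecn$ and $\Eden$ with $\tau=\varepsilon$. We have $n\varepsilon^2\ge m\varepsilon^2\ge\log^2n$, and in particular $1/m\le\tau$. The failure bounds $n^2e^{-2(n-2)\tau^2}$ and $2n^{2m}e^{-m^2\tau^2}$ from the proof of Lemma~\ref{lem:events} therefore remain valid, and are still $n^{-\omega(1)}$.

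The proof of \eqref{eq:Dsmall} used only \eqref{eq:full}, the event $\Ecn$, the diameter of the cells, and $\tau\le\varepsilon$, so it applies unchanged. By Lemma~\ref{lem:linear}, the clusters now have radius $O(\varepsilon)$. The proof of Proposition~\ref{prop:dhat}, with $\eta$ a constant multiple of $\varepsilon$, completes the argument.
\end{proof}

For dense graphs, this is the rate anticipated in \cite{HJM25} for the embedded model. Here it comes with cubic running time and a constant that is not explicit.

\end{document}
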